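# How Much Two Region-Dependent $L^2$ Gains Must Overlap: Sharp Bounds in Terms of the Order of the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein Shiromoto, Andrieu and Prieur showed that a local and a non-local input-to-state small gain condition give global asymptotic stability as soon as their regions overlap. This work determines how far that principle extends to the $L^2$ gains of Zames. A linear plant of order $n$ is in feedback with a memoryless nonlinearity, which lies in one sector for $|y|\le M_\ell$ and in another for $|y|\ge M_g$. The sectors have equal width and intersecting interiors, and each satisfies the small gain condition with loop gain $\theta<1$. Mere overlap suffices for all such pairs of sectors if and only if $\theta\le1/\sqrt5$. In general, the required ratio $M_\ell/M_g$ depends on an explicit number $L$, determined by $\theta$ and the sectors. For single-channel loops with $L>1$, it has exact order $\sqrt n$. If the number of channels is unrestricted and $L$ is not an integer, it has exact order $n^{\lfloor L\rfloor/2}$. The lower bounds come from time-invariant systems with periodic solutions.

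## 1 Introduction

The small gain theorem of Zames [14] allows the gain of a nonlinearity to be measured from any nominal slope, provided that this slope is absorbed into the other subsystem. For a linear plant, this freedom yields the circle criterion. A small gain theorem for input-to-state stable (ISS) systems was obtained in [7].

Stein Shiromoto, Andrieu and Prieur [12] let the ISS gain of one subsystem depend on the region. One gain is valid where an ISS-Lyapunov function satisfies $V\le M_\ell$, and another where $V\ge M_g$. Each satisfies a small gain condition with the single gain of the second subsystem. Their main result is that $M_g<M_\ell$ then implies global asymptotic stability. Regions that leave a gap are treated in [13].

Both gains in [12] refer to the same splitting of the loop. A natural improvement would be to use Zames' freedom separately in each region, with one nominal slope for small signals and another for large signals. Saturations and dead zones suggest this description.

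Several related criteria are known. Sector conditions at large amplitude give ultimate bounds on solutions [6, 9], and [9] uses such bounds to prove global stability beyond the circle criterion. Piecewise linear sectors are studied in [5], and amplitude-dependent gain bounds in [8]. These results analyze a given plant. The question here is which overlap works for *every* plant of a given order. Converting $L^2$ gains into peak gains does not answer it, since the conversion can cost a factor proportional to the order [2] and destroy the small gain condition.

This work shows that the principle of [12] survives for loop gains up to $1/\sqrt5$. Above that value, no fixed ratio $M_\ell/M_g$ works for all plants and sectors. Matching upper and lower bounds on the required ratio are obtained, except at a discrete set of loop gains for each pair of sectors. With one channel, the exponent of $n$ is $0$ or $1/2$. With arbitrarily many channels, it takes every positive half-integer value as $\theta\nearrow1$.

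The upper bounds adapt the multi-frequency Calderón–Zygmund decomposition of Nazarov, Oberlin and Thiele [10], which rests on an inequality of Borwein and Erdélyi [1]. They also use the band completion of Dym and Gohberg [3]. The lower bounds fit lightly damped modes to a prescribed oscillation, in the tradition of the counterexamples to Aizerman's conjecture [4]. The single-channel construction uses the Rudin–Shapiro signs [11].

Section 2 formulates the problem. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5. Section 6 lists the remaining cases, and Section 7 contains three lemmas with their proofs.

**Notation.** The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $L^2$ norm of a signal, and $\|H\|_\infty=\sup_\omega\|H(\mathrm i\omega)\|$. The degree of a rational matrix is its McMillan degree. The Fourier coefficients of a $2\pi$-periodic function $f$ are $\hat f_k$. The relation $\asymp$ means equality up to positive factors independent of $n$.

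## 2 Background and problem statement

**Definition 1.** For an interval $I=[a,b]$ with $a<b$, and for $u,y\in\mathbb C^m$, let
$$F_I(u,y)=\frac{\operatorname{Re}\langle u-ay,\,u-by\rangle}{b-a}.$$
The pair $(u,y)$ *lies in the sector* $I$ if $F_I(u,y)\le0$, that is, if $|u-\frac{a+b}2y|\le\frac{b-a}2|y|$.

The derivatives of $F_I$ with respect to $a$ and $b$ are $|u-by|^2/(b-a)^2$ and $-|u-ay|^2/(b-a)^2$. Moving one endpoint at a time gives
$$I\subset\operatorname{int}J\ \Rightarrow\ F_I-F_J\text{ is positive definite}.\tag{1}$$

**System under consideration.** Let
$$\dot z=Az+Bu,\qquad y=Cz,\qquad u=\varphi(t,y),\tag{2}$$
where $z\in\mathbb R^n$ and $u,y\in\mathbb R^m$. The map $\varphi$ is continuous and locally Lipschitz in $y$. The integers $n$ and $m$ are the *order* and the *number of channels*. Write $G(s)=C(s\,\mathrm{Id}-A)^{-1}B$.

Fix two nominal slopes $\lambda_\ell,\lambda_g\in\mathbb R$. The plant has a single gain bound $\delta>0$, valid about either slope.

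**Assumption 1.** For $\lambda\in\{\lambda_\ell,\lambda_g\}$, the matrix $A+\lambda BC$ is Hurwitz and
$$\|C(s\,\mathrm{Id}-A-\lambda BC)^{-1}B\|_\infty\le\delta.$$

If one of these slopes satisfies $|\varphi(t,y)-\lambda y|\le\gamma|y|$ everywhere, with $\gamma\delta<1$, then the circle criterion gives global exponential stability.

**Problem statement.** Suppose instead that each slope gives such an estimate on its own region. How much must the regions overlap?

## 3 Assumptions and main results

### 3.1 Local and non-local assumptions

Let $\gamma$, $M_\ell$ and $M_g$ be positive.

**Assumption 2.** For all $t$ and all $|y|\le M_\ell$, $\ |\varphi(t,y)-\lambda_\ell y|\le\gamma|y|$.

**Assumption 3.** For all $t$ and all $|y|\ge M_g$, $\ |\varphi(t,y)-\lambda_g y|\le\gamma|y|$.

The loop gain and the relative offset of the sectors are
$$\theta=\gamma\delta,\qquad\kappa=\frac{|\lambda_g-\lambda_\ell|}{2\gamma}.$$
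Throughout, $\theta,\kappa\in(0,1)$. Thus both small gain conditions hold, and the sectors are distinct with intersecting interiors. Define
$$\alpha=\sqrt{1-\kappa^2},\qquad\beta=\sqrt{\theta^{-2}-\kappa^2},\qquad L=\frac{\log\frac{1+\kappa}{1-\kappa}}{\log(\beta^2/\alpha^2)}.\tag{3}$$
Note that $L<1$ exactly when $\beta>1+\kappa$, and $L>1$ exactly when $\beta<1+\kappa$.

### 3.2 Sufficient overlap

The first result applies to any finite chain of sectors.

**Proposition 1.** Let $q\ge0$ be an integer and $\bar G>0$. Let $I_0,\dots,I_{q+1}$ and $J_1,\dots,J_{q+1}$ be sectors with $0\in I_j$ and $I_{j-1}\cup I_j\subset\operatorname{int}J_j$. There is $\Lambda>1$, depending only on these data, such that the origin of (2) is globally exponentially stable under the following two conditions.

- $A$ is Hurwitz, $\|G\|_\infty\le\bar G$, and $F_{J_j}(u,G(\mathrm i\omega)u)\ge0$ for all $j$, $\omega$ and $u\in\mathbb C^m$.
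- The pair $(\varphi(t,y),y)$ lies in $I_j$ whenever $\mu_{j-1}\le|y|<\mu_j$. Here $\mu_{-1}=0$, $\mu_{q+1}=\infty$, and $\mu_j=(\Lambda\sqrt n)^j\mu_0$ for $0\le j\le q$, with some $\mu_0>0$.

**Theorem 1.** There is $\Lambda>1$, depending only on $\theta$ and $\kappa$, such that under Assumptions 1–3 the origin of (2) is globally exponentially stable whenever
$$M_\ell/M_g\ge(\Lambda\sqrt n)^{\lfloor L\rfloor}.$$
If $m=1$, the condition $M_\ell/M_g\ge\Lambda\sqrt n$ is also sufficient.

### 3.3 Lower bounds

**Theorem 2.** Let $\theta,\kappa$ satisfy $L>1$. There is $c>0$ such that, for all large $n$, some system (2) of order at most $n$, with $m=1$, satisfies Assumptions 1–3 with $M_\ell/M_g\ge c\sqrt n$ and has a nonconstant periodic solution. Its nonlinearity is time-invariant, odd and globally Lipschitz.

**Theorem 3.** Let $q$ be an integer with $1\le q<L$. There is $c>0$ such that, for all large $n$, some system (2) of order at most $n$, with $m\le n$, satisfies Assumptions 1–3 with $M_\ell/M_g\ge c\,n^{q/2}$ and has a nonconstant periodic solution. Its nonlinearity is time-invariant and of class $\mathcal C^\infty$.

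For fixed $\theta,\kappa$, let $R(n)$ be the infimum of the numbers $R\ge1$ such that Assumptions 1–3 and $M_\ell\ge RM_g$ imply global asymptotic stability for all systems of order at most $n$. Define $R_1(n)$ in the same way with $m=1$. Theorems 1–3 give the following.

**Corollary 1.**

1. If $L<1$, then $R(n)=R_1(n)=1$.
2. If $L>1$, then $R_1(n)\asymp\sqrt n$.
3. If $L$ is not an integer, then $R(n)\asymp n^{\lfloor L\rfloor/2}$.

The inequality $L<1$ reads $\theta^{-2}>\kappa^2+(1+\kappa)^2$, and the right-hand side increases to $5$ as $\kappa\nearrow1$. Hence the condition $M_g<M_\ell$ of [12] suffices for every plant and every $\kappa\in(0,1)$ if and only if $\theta\le1/\sqrt5$.

## 4 Illustration

**Example 1.** Take the local sector $[-\frac32,\frac12]$ and the non-local sector $[-\frac12,\frac32]$, so that $\kappa=\frac12$. Then $L=q$ at $\theta=2(1+3^{1+1/q})^{-1/2}$. With rounded endpoints, Corollary 1 gives these orders.

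| Loop gain $\theta$ | One channel | Any number of channels |
|---|---|---|
| $(0,\ 0.632)$ | $1$ | $1$ |
| $(0.632,\ 0.803)$ | $n^{1/2}$ | $n^{1/2}$ |
| $(0.803,\ 0.867)$ | $n^{1/2}$ | $n$ |
| $(0.867,\ 0.899)$ | $n^{1/2}$ | $n^{3/2}$ |

Informally, the oscillation works as follows. Let $y=p+b$, where $p$ is a train of unit peaks with $N$ harmonics. The background $b$ has the same harmonics turned by $\pm90^\circ$, with signs that keep its amplitude near $N^{-1/2}$. The peaks see a slope $\sigma$ and the background sees $-\sigma$, so $u\approx\sigma(p-b)$. The plant must therefore take the values $\pm\mathrm i/\sigma$. Assumption 1 permits this if $\sigma>\beta$, and the sectors permit it if $\sigma<1+\kappa$.

With several channels, a nonlinearity inside both sectors can turn each peak into the background of a faster pulse train. The number $L$ limits how many such stages the loop can sustain.

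**Remark 1.** The dependence on $n$ is specific to $L^2$ gains, so the lower bounds do not contradict [12]. Suppose that $\delta$ bounds the peak-to-peak gains in Assumption 1, and that $M_\ell\ge(1+2\kappa)M_g$. Then $|u-\lambda_gy|\le\gamma\max\{|y|,(1+2\kappa)M_g\}$. The non-local gain gives $\limsup|y|\le\theta(1+2\kappa)M_g<M_\ell$. The local gain then gives convergence to the origin, for every order.

## 5 Proofs

The substitution $u=\frac12(\lambda_\ell+\lambda_g)y\pm\gamma\tilde u$ reduces all statements to the case
$$\gamma=1,\qquad\delta=\theta,\qquad\lambda_\ell=-\kappa,\qquad\lambda_g=\kappa,$$
which is assumed from now on. Assumptions 2 and 3 then require $\Phi_\ell\le0$ and $\Phi_g\le0$ on their respective regions, where
$$\Phi_\ell=|u|^2+2\kappa\langle u,y\rangle-\alpha^2|y|^2,\qquad\Phi_g=|u|^2-2\kappa\langle u,y\rangle-\alpha^2|y|^2.\tag{4}$$

The matrices $X\in\mathbb C^{m\times m}$ satisfying
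$$\beta^2|Xu|^2+2\kappa|\operatorname{Re}\langle u,Xu\rangle|\le|u|^2\qquad\forall u\in\mathbb C^m\tag{5}$$
form a closed, convex, symmetric set. It is the unit ball of a norm $\|\cdot\|_*$ over the reals, and
$$\beta\|X\|\le\|X\|_*\le(\beta+2\kappa)\|X\|.\tag{6}$$
The left inequality is an equality when $X$ is skew-Hermitian. By Lemma 1, Assumption 1 holds if and only if $A$ is Hurwitz and $\|G(\mathrm i\omega)\|_*\le1$ for all $\omega$.

Both lower bounds use the normalized Fejér kernel
$$p(t)=\sum_{|k|<N}\frac{N-|k|}{N^2}e^{\mathrm ikt}=\Big(\frac{\sin(Nt/2)}{N\sin(t/2)}\Big)^2,$$
where $N$ is a large multiple of $4$. Since $0\le p(t)\le\min\{1,\pi^2/(Nt)^2\}$ on $[-\pi,\pi]$,
$$\frac1{2\pi}\int_{-\pi}^{\pi}\min\{p,\eta\}\,dt\le\frac{2\sqrt\eta}N\qquad\forall\eta>0.\tag{7}$$

### 5.1 Proof of Proposition 1

The argument has three parts. The first constructs a nonnegative multiplier, the second applies it to a signal split by amplitude, and the third deduces stability. In the first two parts, constants depend only on the sectors and on $\bar G$.

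*First part.* Identify each form $F_I$ with its matrix acting on $v=(u,y)$. Let $E(\mathrm i\omega)v=y-G(\mathrm i\omega)u$. By (1), there is $\varepsilon>0$ such that $F_{I_{j-1}}-F_{J_j}$ and $F_{I_j}-F_{J_j}$ are both at least $4\varepsilon\,\mathrm{Id}$, for every $j$.

Writing $v=(u,Gu)+(0,Ev)$ gives $F_{J_j}(v)\ge-c(|u||Ev|+|Ev|^2)$. Hence, for a sufficiently large constant $r$,
$$O_j:=F_{J_j}+rE^*E\succeq-\varepsilon\,\mathrm{Id}.$$
Let $D_j=F_{I_j}+rE^*E-\varepsilon\,\mathrm{Id}$. Then
$$\begin{pmatrix}D_{j-1}&O_j\\O_j&D_j\end{pmatrix}\succeq\varepsilon\,\mathrm{Id}.\tag{8}$$
Indeed, its form at $(v,v')$ equals
$$(D_{j-1}-O_j)(v)+(D_j-O_j)(v')+O_j(v+v')\ \ge\ 3\varepsilon(|v|^2+|v'|^2)-\varepsilon|v+v'|^2.$$

Following [3], define a Hermitian block matrix $T=(T_{ij})_{0\le i,j\le q+1}$ by
$$T_{jj}=D_j,\qquad T_{ij}=T_{i,j-1}D_{j-1}^{-1}O_j\quad(i<j).$$
The form of its leading submatrix at $(v_0,\dots,v_j)$ is the sum of two terms. The first is the form of the preceding leading submatrix at $(v_0,\dots,v_{j-2},\,v_{j-1}+D_{j-1}^{-1}O_jv_j)$. The second is $(D_j-O_jD_{j-1}^{-1}O_j)(v_j)$, which is nonnegative by (8). By induction, $T\succeq0$ at every frequency.

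Put $H_{ij}=T_{ij}-rE^*E$. Then
$$H_{jj}=F_{I_j}-\varepsilon\,\mathrm{Id},\qquad H_{j-1,j}=F_{J_j}.$$
Since $E(\mathrm i\omega)^*=E(-\mathrm i\omega)^\top$, every $H_{ij}$ is a real rational function of $\mathrm i\omega$. It is bounded by a constant, because $D_j\succeq\varepsilon\,\mathrm{Id}$. The degree is subadditive under sums and products, and is preserved by inversion. Therefore $H_{ij}$ has degree at most $(4q+4)n$.

*Second part.* Let $v=(u,y)\in L^2(\mathbb R;\mathbb R^{2m})$ be such that $v(t)$ lies in $I_j$ on the set $S_j=\{t:\mu_{j-1}\le|y(t)|<\mu_j\}$. Put $v_j=v\mathbf 1_{S_j}$. Plancherel's theorem gives
$$0\le\sum_{i,j}\langle v_i,T_{ij}v_j\rangle=r\|y-Gu\|^2+\sum_{i,j}\langle v_i,H_{ij}v_j\rangle.$$

In the last sum, the diagonal terms add up to at most $-\varepsilon\|v\|^2$. The terms with $|i-j|=1$ vanish, because $H_{ij}$ is constant and $S_i\cap S_j=\emptyset$.

If $j\ge i+2$, then $|v_i|\le c\mu_i$ everywhere, and $|v_j|\ge\Lambda\sqrt n\,\mu_i$ on $S_j$. Lemma 2 bounds each remaining term by $c'\Lambda^{-1/2}\|v\|^2$. For a sufficiently large constant $\Lambda$, it follows that
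$$\tfrac\varepsilon2\|v\|^2\le r\|y-Gu\|^2.\tag{9}$$

*Third part.* Solutions of (2) are forward complete, since $\varphi$ has linear growth. Take a solution with $z(t_0)=z_0$, and fix $t_1>t_0$. Keep its input $u$ on $[t_0,t_1]$ and replace it by zero elsewhere. Let $y$ be the resulting plant output for $t\ge t_0$, and zero before $t_0$.

Since $0\in I_j$ for all $j$, inequality (9) applies to this pair. Moreover, $y-Gu=Ce^{A(t-t_0)}z_0\mathbf 1_{t\ge t_0}$. Letting $t_1\to\infty$ bounds the $L^2$ norm of the closed-loop input by a multiple of $|z_0|$. As $A$ is Hurwitz,
$$\sup_{t\ge t_0}|z(t)|^2+\int_{t_0}^\infty|z|^2\,dt\le c_1|z_0|^2,$$
with $c_1$ independent of $(t_0,z_0)$.

Applying the supremum bound from each intermediate time and integrating gives $(t-t_0)|z(t)|^2\le c_1^2|z_0|^2$. Thus $|z|$ is at least halved over every interval of length $4c_1^2$, which proves exponential stability. ∎

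### 5.2 Proof of Theorem 1

By Lemma 1 and (6), $A$ is Hurwitz and $\|G\|_\infty\le1/\beta$. It remains to choose the sectors in Proposition 1, with $\mu_0=M_g$.

*General case.* Let $q=\lfloor L\rfloor$. Let $b_0,\dots,b_{q+1}$ be the geometric progression from $1-\kappa$ to $1+\kappa$. Its ratio is smaller than $\beta^2/\alpha^2$, because $q+1>L$.

Put $I_j=[-\alpha^2/b_j,\,b_j]$. Then $I_0$ is the local sector and $I_{q+1}$ is the non-local one. Since $|\alpha^2/b_j-b_j|\le2\kappa$, each $F_{I_j}$ is a nonnegative combination of $\Phi_\ell$ and $\Phi_g$. Hence $(\varphi(t,y),y)$ lies in every $I_j$ when $M_g\le|y|\le M_\ell$.

Choose
$$c_j\in\big(b_j,\ \beta^2b_{j-1}/\alpha^2\big)\cap\big[\theta^{-1}-\kappa,\ \theta^{-1}+\kappa\big].$$
This is possible because the first interval is nonempty, $b_j<\theta^{-1}+\kappa$, and
$$\beta^2b_{j-1}/\alpha^2\ge\beta^2/(1+\kappa)>\theta^{-1}-\kappa.$$
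The interior of $J_j=[-\beta^2/c_j,\,c_j]$ contains $I_{j-1}\cup I_j$. Also $|\beta^2/c_j-c_j|\le2\kappa$, so (5) gives $F_{J_j}(u,G(\mathrm i\omega)u)\ge0$. Proposition 1 applies as soon as $\mu_q\le M_\ell$.

*Case $m=1$.* A pair of real numbers lying in two sectors lies in their intersection. Take $q=1$ and
$$I_0=[-1-\kappa,1-\kappa],\qquad I_2=[\kappa-1,\kappa+1],\qquad I_1=I_0\cap I_2.$$
Let $J_1$ and $J_2$ have radius $\theta^{-1}$ and centres $-\kappa$ and $\kappa$. Proposition 1 applies again. ∎

### 5.3 Proof of Theorem 2

The first part defines a waveform and the nonlinearity. The second shows that the frequency response needed to sustain the waveform is admissible. The third produces an exact periodic solution.

*First part.* Since $L>1$, one can choose $\sigma$ and $\nu\in(0,\frac12]$ with
$$\max\{\beta,\kappa\}<\sigma,\qquad\sigma(1+2\nu)\le1+\kappa.$$

By [11], there are signs $r_k=\pm1$ such that $|\sum_{k=1}^Kr_ke^{\mathrm ikt}|\le5\sqrt K$ for all $K\ge1$ and all $t$. Put $r_{-k}=-r_k$ and define the real functions
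$$b(t)=-\hat p_0+\sum_{0<|k|<N}\mathrm ir_k\hat p_ke^{\mathrm ikt},\qquad y^0=p+b.$$
The coefficients $\hat p_k$ decrease from $1/N$ for $k\ge0$. Summation by parts gives $|b|\le\mu:=11/\sqrt N$.

A constant $\eta\in(0,1)$ will be chosen below, independently of $N$. Take $N$ so large that $3\mu<\eta$. Let $\varphi(y)=\sigma\psi(|y|)y$, where
$$\psi(x)=\begin{cases}-1,&0\le x\le2\mu,\\0,&3\mu\le x\le\eta,\\1+\nu\min\{x,2\},&x\ge2\eta,\end{cases}$$
and $\psi$ is interpolated linearly on the two remaining intervals.

The map $\varphi$ is odd and globally Lipschitz. The quotient $\varphi(y)/y$ belongs to $[-\sigma,0]$ for $0<|y|\le\eta$, and to $[0,1+\kappa]$ for $|y|\ge3\mu$. So Assumptions 2 and 3 hold with
$$M_\ell=\eta,\qquad M_g=3\mu,\qquad M_\ell/M_g=\eta\sqrt N/33.\tag{10}$$

*Second part.* Write $u^0:=\varphi(y^0)=\sigma(p-b+\nu p^2+e)$. The error $e$ is estimated in three cases.

- If $p\le\mu$, then $|y^0|\le2\mu$ and $e=-2p-\nu p^2$.
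- If $\mu<p\le3\eta$, then $|b|\le p$ and $|\psi|\le2$, so $|e|\le7p$.
- If $p>3\eta$, then $2\eta\le y^0\le2$ and $e=2b+\nu(2pb+b^2)$, so $|e|\le4\eta$.

Thus $|e|\le21\min\{p,\eta\}$, and (7) gives $|\hat e_k|\le42\sqrt\eta/N$.

Next, for $0\le k<N$,
$$\widehat{(p^2)}_k\ge\sum_{N/4\le j\le3N/4}\hat p_j\hat p_{k-j}\ge\frac N2\cdot\frac1{16N^2}=\frac1{32N}.$$
The same bound holds for $-N<k<0$. Consequently, for $0<|k|<N$,
$$\frac{\hat y^0_k}{\hat u^0_k}=\frac{\xi_k}{1+O(\sqrt\eta/\nu)},\qquad\xi_k=\frac{1+\mathrm ir_k}{\sigma(1-\mathrm ir_k+x_k)},\qquad x_k=\frac{\nu\widehat{(p^2)}_k}{\hat p_k}>0,$$
with an absolute implied constant. Direct computation gives
$$\sigma^2|\xi_k|^2+2\sigma|\operatorname{Re}\xi_k|=\frac{2+2x_k}{2+2x_k+x_k^2}\le1.$$
Comparing with (5) shows that $\|\xi_k\|_*\le\rho_0:=\max\{\beta,\kappa\}/\sigma<1$.

Fix $\rho_0<\rho_1<\rho<1$. By (6), the constant $\eta$ can be chosen independently of $N$ so that
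$$\|\hat y^0_k/\hat u^0_k\|_*<\rho_1\qquad(0<|k|<N).\tag{11}$$

*Third part.* Now fix $N$. Let $\mathcal W$ be a closed ball about zero in the space of real periodic $L^2$ functions with $\hat w_k=0$ for $|k|<N$. For $w\in\mathcal W$, put $u^w=\varphi(y^0+w)$.

If the ball is small enough, then (11) also holds with $u^w$ in place of $u^0$. These quotients are then Lipschitz functions of $w$.

Use the transfer functions $G_X$ of Lemma 3, with the value $\rho$ above. The matrix $(h_\varepsilon(\mathrm i(k-k')))_{|k|,|k'|<N}$ is $\mathrm{Id}+O(\varepsilon)$. For small $\varepsilon$, there is therefore a unique family $X(w)$ with
$$G_{X(w)}(0)=0,\qquad G_{X(w)}(\mathrm ik)=\hat y^0_k/\hat u^w_k\quad(0<|k|<N).\tag{12}$$
Uniqueness gives $X_{-k}=\overline{X_k}$. For small $\varepsilon$, one has $\|X_k(w)\|_*\le\rho$, and $X$ is Lipschitz in $w$ uniformly in $\varepsilon$.

Consider the map
$$w\ \mapsto\ \sum_{|k|\ge N}G_{X(w)}(\mathrm ik)\,\hat u^w_k\,e^{\mathrm ikt}.$$
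By Lemma 3(c) and the linearity of $X\mapsto G_X$, both its size and its Lipschitz constant on $\mathcal W$ are $O(\varepsilon)$. For small $\varepsilon$, it is a contraction of $\mathcal W$ and has a fixed point $w$.

Let $(A,B,C)$ be a minimal realization of $G_{X(w)}$. By Lemmas 1 and 3, it satisfies Assumption 1 and has order at most $2KN$, with $K$ independent of $N$.

Let $z$ be the periodic solution of $\dot z=Az+Bu^w$. By (12) and the fixed point equation, $Cz$ and $y^0+w$ have the same Fourier coefficients. Hence $u^w=\varphi(Cz)$ almost everywhere, and $z$ is a nonconstant periodic solution of (2). Taking the largest admissible $N$ with $2KN\le n$ and using (10) completes the proof. ∎

### 5.4 Proof of Theorem 3

The oscillation has $q$ time scales. A main chain of $q$ stages carries the energy. A second chain, with small gains, makes $|y|$ large whenever the main chain leaves the local sector. The four parts define the stages, check the sectors, build the plant and build the nonlinearity.

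*First part.* The inequality $q<L$ is equivalent to $\beta^q/\alpha^{q-1}<1+\kappa$. Choose $\beta_1>\beta$ and $0<\alpha_1<\alpha$ such that $\tau_1:=\beta_1^q/\alpha_1^{q-1}<1+\kappa$. Define $\sigma_j$ and $\tau_j$, for $1\le j\le q$, by
$$\sigma_j\tau_j=\beta_1^2,\qquad\sigma_j\tau_{j+1}=\alpha_1^2\quad(j<q).$$
Then $\sigma_q=\tau_1<1+\kappa$. Two small constants will be chosen independently of $N$, first $\nu$ and then $\eta$.

Let $P=p/(\sum_k\hat p_k^2)^{1/2}$. Since $\frac1{2N}\le\sum_k\hat p_k^2\le\frac1N$,
$$\sqrt N\,p\le P\le\sqrt{2N}\,p,\qquad\hat P_k\le\sqrt{2/N}.$$
Let $\zeta$ be a smooth periodic function with values in $[0,1]$, equal to $0$ where $p\le\eta$ and to $1$ where $p\ge2\eta$. By (7), all Fourier coefficients of $P-\zeta^2P$ have modulus at most $6\sqrt{\eta/N}$.

For an even positive sequence $(a_k)_{|k|<N}$ with $\sum a_k^2=1$, consider the curve
$$t\mapsto\big(a_0,\ (\sqrt2a_k\cos kt,\ \sqrt2a_k\sin kt)_{0<k<N}\big)\in\mathbb R^{2N-1}.$$
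It has norm $1$ at every time, and its $k$-th Fourier coefficient has norm $a_k$. Call it $b$ when $a_k=\hat P_k$, and $d$ when the sequence is constant.

Define the input and output patterns
$$U^j=\big(\sqrt{\sigma_j}\,\zeta^2P,\ -\sqrt{\tau_j}\,b,\ \nu d\big),\qquad Y^j=\big(P/\sqrt{\sigma_j},\ b/\sqrt{\tau_j},\ 0\big)\qquad(1\le j\le q),$$
$$U^0=(d,0),\qquad Y^0=(0,\nu P).$$
The last two take values in $\mathbb R^{2N-1}\times\mathbb R$.

For $0\le j\le q$ and $|k|<N$, there are matrices $X^j_k$ of rank at most two such that
$$X^j_k\hat U^j_k=\hat Y^j_k,\qquad X^j_{-k}=\overline{X^j_k},\qquad\|X^j_k\|_*\le\rho,\tag{13}$$
where $\rho\in(\beta/\beta_1,1)$ is fixed. They are constructed as follows, with the indices $j,k$ omitted.

For $j=0$, take $X=\hat Y\hat U^*/|\hat U|^2$. Its operator norm is at most $2\nu$, so (13) holds for small $\nu$.

For $j\ge1$, put $W=(\sqrt{\sigma_j}\hat P_k,-\sqrt{\tau_j}\hat b_k,0)$. This vector is orthogonal to $\hat Y$, and $|W|=\beta_1|\hat Y|$. The skew-Hermitian matrix
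$$S=(\hat YW^*-W\hat Y^*)/|W|^2$$
therefore satisfies $SW=\hat Y$ and $\|S\|_*=\beta/\beta_1$. It annihilates the third component, so $|\hat Y-S\hat U|=O(\sqrt{\eta/N})$. On the other hand, $|\hat U|\ge\nu/\sqrt{2N}$. Take
$$X=S+(\hat Y-S\hat U)\hat U^*/|\hat U|^2.$$
Its range lies in the span of $W$ and $\hat Y$, and $\|X-S\|=O(\sqrt\eta/\nu)$. By (6), this gives (13) for small $\eta$.

*Second part.* For $\mathbf t=(t_1,\dots,t_q)$ on the $q$-torus, define the envelopes
$$e_0=1,\quad e_j=e_{j-1}\zeta(t_j)P(t_j),\qquad f_0=\nu,\quad f_j=\nu^2f_{j-1}P(t_j).$$
Stack the patterns as
$$U(\mathbf t)=\big(e_{j-1}U^j(t_j),\ f_{j-1}U^0(t_j)\big)_{j=1}^q,\qquad Y(\mathbf t)=\big(e_{j-1}Y^j(t_j),\ f_{j-1}Y^0(t_j)\big)_{j=1}^q.$$
The forms (4) are sums over coordinates, so they can be evaluated on groups. In each case below, $(u,y)$ denotes the part of $(U,Y)$ in the group.

*Case 1: all blocks built from $U^0$ and $Y^0$.* Here $\langle u,y\rangle=0$, $|u|^2=\sum_{j=0}^{q-1}f_j^2$ and $|y|^2=\nu^{-2}\sum_{j=1}^qf_j^2$. Both forms are at most $\nu^2-(\alpha^2-\nu^2)|y|^2$.

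*Case 2: the second and third components of main stage $1$.* Here $|y|^2=1/\tau_1$, and
$$\Phi_\ell=\nu^2+\frac{(\tau_1-\kappa)^2-1}{\tau_1},\qquad\Phi_g=\Phi_\ell+4\kappa.$$
The fraction is a negative constant.

*Case 3: the first component of main stage $j<q$, with the second and third components of main stage $j+1$.* Write $x=e_{j-1}P(t_j)$ and $\zeta=\zeta(t_j)$. Then $\langle u,y\rangle=\zeta^2x^2-\zeta^2x^2=0$, and
$$|u|^2=\zeta^2x^2(\sigma_j\zeta^2+\tau_{j+1}+\nu^2),\qquad\alpha_1^2|y|^2=x^2(\sigma_j\zeta^2+\tau_{j+1}).$$
Since $x^2\le\sigma_j|y|^2$, both forms are at most $(\alpha_1^2+\sigma_j\nu^2-\alpha^2)|y|^2$.

*Case 4: the first component of main stage $q$.* Here $u=\sigma_q\zeta(t_q)^2y$. As $\sigma_q<1+\kappa$, one has $\Phi_g\le-cy^2$ for a constant $c>0$. If $u=0$, then also $\Phi_\ell\le0$. If $u\ne0$, then $p(t_j)>\eta$ for every $j$, and therefore
$$|Y(\mathbf t)|\ge f_q/\nu\ge M:=(\nu^2\eta\sqrt N)^q.$$

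Take $\nu$ small and add the four cases. There is $C_0$, independent of $N$, such that
$$|Y|<M\ \Rightarrow\ \Phi_\ell(U,Y)<0,\qquad|Y|\ge C_0\ \Rightarrow\ \Phi_g(U,Y)<0.$$
Set $M_\ell=M-1$ and $M_g=C_0+1$. By compactness, there is $r_0>0$ such that every $\mathbf t$ and $y$ with $|y-Y(\mathbf t)|\le2r_0$ satisfy
$$|y|\le M_\ell\Rightarrow\Phi_\ell(U(\mathbf t),y)\le0,\qquad|y|\ge M_g\Rightarrow\Phi_g(U(\mathbf t),y)\le0.\tag{14}$$

*Third part.* Apply Lemma 3 to the families (13), obtaining transfer matrices $G^0,\dots,G^q$. The patterns $U^j$ are smooth, and $Y^j$ has no harmonics with $|k|\ge N$. By Lemma 3(c), the periodic response of $G^j$ to $U^j$ tends to $Y^j$ in $\mathcal C^1$ as $\varepsilon\to0$.

For a large integer $\omega_0$, let $G$ be block diagonal with blocks
$$G^j(s/\omega_0^{j-1}),\qquad G^0(s/\omega_0^{j-1})\qquad(1\le j\le q).$$
Condition (5) is preserved by direct sums. A minimal realization of $G$ therefore satisfies Assumption 1. Its order is at most $6qKN$, and $m\le6qN$.

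Put $\mathbf t(t)=(t,\omega_0t,\dots,\omega_0^{q-1}t)$ and $\bar u(t)=U(\mathbf t(t))$. Let $\bar y$ be the $2\pi$-periodic response of $G$ to $\bar u$. If $g^j$ is the impulse response of $G^j$, the output of main stage $j$ is
$$\int_0^\infty g^j(x)\ e_{j-1}\big(\mathbf t(t-x\omega_0^{1-j})\big)\ U^j(\omega_0^{j-1}t-x)\,dx.$$

The envelope $e_{j-1}$ is Lipschitz and depends only on $t_1,\dots,t_{j-1}$. In this integral, those variables are shifted by at most $x/\omega_0$. Since $g^j$ decays exponentially, freezing the envelope at time $t$ causes a uniform error $O(1/\omega_0)$. The same argument applies to the envelopes $f_{j-1}$. Choosing first $\varepsilon$ small and then $\omega_0$ large gives
$$|\bar y(t)-Y(\mathbf t(t))|\le r_0\qquad\forall t.\tag{15}$$

*Fourth part.* Two coordinates of $Y^1$ form a nonzero multiple of $(\cos t,\sin t)$, so $Y^1$ is an embedding of the circle. The first block of $\bar y$ does not depend on $\omega_0$ and is $\mathcal C^1$-close to $Y^1$. Hence $\bar y$ is a smooth embedding, provided $\varepsilon$ was chosen small enough.

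On a small tubular neighbourhood of its image, there is a smooth phase map $\vartheta$ with $\vartheta(\bar y(t))=t$ modulo $2\pi$ and $|y-\bar y(\vartheta(y))|\le r_0$. Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in this neighbourhood and equal to $1$ on the curve. Define
$$\varphi(y)=\chi(y)\,\bar u(\vartheta(y)),$$
extended by zero.

For fixed $y$, each of the sets $\{u:\Phi_\ell\le0\}$ and $\{u:\Phi_g\le0\}$ is a ball containing zero. Thus (14) and (15) give Assumptions 2 and 3. Since $\varphi(\bar y(t))=\bar u(t)$, the periodic state response is a nonconstant solution of (2).

Finally, $M_\ell/M_g\ge cN^{q/2}$ for large $N$. Taking the largest admissible $N$ with $6qKN\le n$ completes the proof. ∎

## 6 Conclusion and perspectives

For two sectors of equal width, the overlap principle of [12] extends to $L^2$ gains without loss when $L<1$. When $L>1$, the overlap must grow with the order of the plant, at the rates given in Corollary 1.

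Two cases are not settled here. When $L$ is an integer, the bounds on $R(n)$ differ by a factor $\sqrt n$, and so do those on $R_1(n)$ when $L=1$. Also, Theorem 3 uses a number of channels that grows with $n$. The exponent for a fixed number $m\ge2$ of channels and $L>2$ remains open.

## 7 Auxiliary results

**Lemma 1.** In the normalization of Section 5, Assumption 1 holds if and only if $A$ is Hurwitz and $\|G(\mathrm i\omega)\|_*\le1$ for all $\omega$.

*Proof.* Suppose first that $A$ and $A\pm\kappa BC$ are Hurwitz. With $y=G(\mathrm i\omega)u$, the two transfer matrices in Assumption 1 map $u\pm\kappa y$ to $y$. Their gain bounds read $|y|\le\theta|u\pm\kappa y|$ for all $u$, which is (5). It remains to check the Hurwitz properties.

Under Assumption 1, the matrix $A=(A-\kappa BC)+\kappa BC$ is Hurwitz by the linear small gain theorem, since $\kappa\theta<1$.

Conversely, (5) gives $\operatorname{Re}\langle u,u-\lambda G(\mathrm i\omega)u\rangle\ge|u|^2/2$ for real $|\lambda|\le\kappa$. So $\mathrm{Id}-\lambda G(\mathrm i\omega)$ is invertible, and $A+\lambda BC$ has no imaginary eigenvalue. By continuity from $\lambda=0$, it is Hurwitz. ∎

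The next lemma says that a system of degree $d$ transfers little energy between amplitudes whose ratio is much larger than $\sqrt d$. Its proof follows [10], with the modes of the system in place of pure frequencies.

**Lemma 2.** Let $H$ be a real rational matrix of degree at most $d$, where $d\ge1$. Suppose that $H$ is bounded on the imaginary axis, and let it act on $L^2(\mathbb R)$ as a Fourier multiplier. Let $v,w$ be real vector-valued $L^2$ signals and $M,M'>0$. If $|w|\le M$ everywhere and $|v|\ge M'$ wherever $v\ne0$, then
$$|\langle w,Hv\rangle|\le4\|H\|_\infty\Big(\frac{\sqrt d\,M}{M'}\Big)^{1/2}\big(\|v\|^2+\|w\|^2\big).$$

*Proof.* Let $(A_H,B_H,C_H,D_H)$ be a minimal realization of $H$. The functions $t\mapsto B_H^\top e^{-A_H^\top t}\xi$ form a translation-invariant space $\mathcal F$ of dimension at most $d$.

For $h>0$, take an orthonormal basis $(f_j)$ of $\mathcal F$ in $L^2(0,h)$. At some point of $[0,h]$, the sum $\sum|f_j|^2$ is at most $d/h$. The Cauchy–Schwarz inequality at that point, followed by a translation, gives the estimate of [1]:
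$$|f(t)|^2\le\frac dh\int_{t-h}^{t+h}|f|^2\qquad(f\in\mathcal F,\ t\in\mathbb R).\tag{16}$$

Note that $\|v\|_{L^1}\le\|v\|^2/M'$. Put $\tau=M/\sqrt d$. Let $\Omega$ be the union of the bounded open intervals on which the mean of $|v|$ exceeds $\tau$. The Hardy–Littlewood inequality gives $|\Omega|\le2\|v\|_{L^1}/\tau$, and $|v|\le\tau$ almost everywhere outside $\Omega$.

Cut each component $(a,b)$ of $\Omega$ at the points $a+2^{-j}(b-a)$ and $b-2^{-j}(b-a)$, $j\ge1$. Each resulting interval $Q$ is at distance $|Q|$ from $\mathbb R\setminus\Omega$. Hence $\int_Q|v|\le2\tau|Q|$. The concentric doubles $Q^*$ lie in $\Omega$, and no point belongs to more than three of them.

Let $f_Q$ be the orthogonal projection of $v\mathbf 1_Q$ onto $\mathcal F$ in $L^2(Q^*)$, extended by zero. By (16) with $h=|Q|/2$,
$$\|f_Q\|^2=\int_Q\langle f_Q,v\rangle\le\sqrt{2d/|Q|}\ \|f_Q\|\int_Q|v|.$$
Thus $\|f_Q\|^2\le4d\tau\int_Q|v|$. The function $f=v\mathbf 1_{\mathbb R\setminus\Omega}+\sum_Qf_Q$ therefore satisfies $\|f\|^2\le12d\tau\|v\|_{L^1}$.

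The input $v\mathbf 1_Q-f_Q$ is orthogonal to $\mathcal F$. Starting from rest, it returns the state of the realization to zero at the right endpoint of $Q^*$. This state trajectory has compact support, so taking Fourier transforms shows that its output is $H(v\mathbf 1_Q-f_Q)$. That output is supported in $Q^*$.

Summing in $L^2$ gives $Hv=Hf$ outside $\Omega$. Consequently,
$$|\langle w,Hv\rangle|\le\|H\|_\infty\big(M|\Omega|^{1/2}\|v\|+\|w\|\|f\|\big)\le\|H\|_\infty\Big(\frac{\sqrt d\,M}{M'}\Big)^{1/2}\|v\|\big(\sqrt2\|v\|+\sqrt{12}\|w\|\big),$$
which implies the stated bound. ∎

**Lemma 3.** For each $\rho\in(0,1)$ there is an integer $K$, depending only on $\rho,\theta,\kappa$, with the following property. Define
$$h_\varepsilon(s)=\frac1K\sum_{j=1}^K\frac{\varepsilon^j}{s+\varepsilon^j},\qquad G_X(s)=\sum_{|k|<N}X_k\,h_\varepsilon(s-\mathrm ik),$$
where the $X_k$ are square matrices with $X_{-k}=\overline{X_k}$. Set $X_k=0$ for $|k|\ge N$. For every $N$ and all sufficiently small $\varepsilon>0$, uniformly in $X$:

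(a) $G_X$ is real, stable and strictly proper, of degree at most $K\sum_k\operatorname{rank}X_k$.

(b) If $\|X_k\|_*\le\rho$ for all $k$, then $\|G_X(\mathrm i\omega)\|_*\le1$ for all $\omega$.

(c) $\|G_X(\mathrm ik)-X_k\|\le\varepsilon\sum_{k'}\|X_{k'}\|$ for every integer $k$.

*Proof.* Statement (a) follows from the formula. Statement (c) follows from $h_\varepsilon(0)=1$ and $|h_\varepsilon(\mathrm i\omega)|\le\varepsilon/|\omega|$.

For (b), note that $\operatorname{Re}h_\varepsilon(\mathrm i\omega)\in[0,1]$. For $\varepsilon\le\frac12$ and $\omega\ne0$, summing two geometric series gives
$$|\operatorname{Im}h_\varepsilon(\mathrm i\omega)|\le\frac1K\sum_{j=1}^K\min\Big\{\frac{|\omega|}{\varepsilon^j},\frac{\varepsilon^j}{|\omega|}\Big\}\le\frac4K.$$
By (6), every term of $G_X(\mathrm i\omega)$ has $\|\cdot\|_*$-norm at most $\rho+4(\beta+2\kappa)/(\beta K)$. Choose $K$ so that this number is smaller than $1$.

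At most one index satisfies $|\omega-k|<\frac12$. The others contribute at most $4N\varepsilon(\beta+2\kappa)/\beta$ in total. This proves (b) for small $\varepsilon$. ∎

## References

[1] P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.* 134, 2006.

[2] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.* 9, 1987.

[3] H. Dym and I. Gohberg. Extensions of band matrices with band inverses. *Linear Algebra Appl.* 36, 1981.

[4] R. E. Fitts. Two counterexamples to Aizerman's conjecture. *IEEE Trans. Automat. Control* 11, 1966.

[5] T. Hu, B. Huang and Z. Lin. Absolute stability with a generalized sector condition. *IEEE Trans. Automat. Control* 49, 2004.

[6] B. Jayawardhana, H. Logemann and E. P. Ryan. The circle criterion and input-to-state stability. *IEEE Control Systems Magazine* 31, 2011.

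[7] Z.-P. Jiang, A. R. Teel and L. Praly. Small-gain theorem for ISS systems and applications. *Math. Control Signals Systems* 7, 1994.

[8] J. P. J. Krebbekx, R. Tóth, A. Das and T. Chaffey. Amplitude-dependent Bode diagrams via scaled relative graphs. arXiv:2603.09382.

[9] D. Materassi, M. Salapaka and M. Basso. A less conservative circle criterion. arXiv:0806.4199.

[10] F. Nazarov, R. Oberlin and C. Thiele. A Calderón Zygmund decomposition for multiple frequencies and an application to an extension of a lemma of Bourgain. arXiv:0912.3010.

[11] W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10, 1959.

[12] H. Stein Shiromoto, V. Andrieu and C. Prieur. Interconnecting a system having a single input-to-state gain with a system having a region-dependent input-to-state gain. arXiv:1503.02884.

[13] H. Stein Shiromoto, V. Andrieu and C. Prieur. A region-dependent gain condition for asymptotic stability. *Automatica* 52, 2015.

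[14] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. *IEEE Trans. Automat. Control* 11, 1966.
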